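# ESTIMATING A CONDITIONAL EXPECTATION AT CRITICAL LEVELS WITH GENERALIZED LIKELIHOOD RATIO WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of a conditional expectation given that a simulation output equals a prescribed level. The generalized likelihood ratio representation of Zhou, Fu, and Ryzhov (2021) requires a scalar output without stationary points. We remove this requirement in two settings. In the first, the output may be a vector. It is a semialgebraic function, or a real-analytic function with a compact sublevel set, of smooth inputs which, together with their scores, have all moments. The remaining inputs of the output take finitely many values. At every level attained at a continuity point of positive density, including critical levels, the conditional expectation is then a ratio of ordinary expectations with a weight that has all moments. In the second setting, the output is scalar and twice continuously differentiable with an almost surely nonzero gradient, and the remaining inputs are arbitrary. We give a closed-form weight that is valid at almost every level, under an integrability condition involving no negative moment of the gradient.

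## 1 INTRODUCTION

Pricing, risk monitoring and forecasting often call for the expected performance of a system given the exact value of an observed output. When the answer must come from stored sample paths, none of the paths typically satisfies the condition. One can average over paths that nearly satisfy it, but this introduces a bias. An alternative is to attach a weight to every path so that the conditional expectation becomes a ratio of two ordinary expectations. If the weight has enough moments, $N$ paths give an error of order $N^{-1/2}$. This paper constructs such weights when the gradient of the output can vanish, even on the conditioning set itself.

Weights of this kind have been obtained by Malliavin calculus (Fournié et al. 2001; Bally and Caramellino 2011; Krishnamurthy and Snow 2026) and by the conditional density method (Daveloose et al. 2019). Zhou et al. (2021) generalized the latter using the generalized likelihood ratio (GLR) method of Peng et al. (2018). Their main theorem excludes stationary points. They also treat finitely many stationary points whose positions are roughly known, and leave open the case in which stationary points and roots move with another random input. Ren and Fu (2024) extend GLR to local changes of variables, but their weight still contains the inverse Jacobian. Bouleau (2005) obtains a density assuming only an almost surely nonzero gradient, as a limit of regularized expectations. Conditional Monte Carlo (L'Ecuyer et al. 2022) avoids scores, but needs a computable conditional density of the output.

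Our main result, Theorem 3, imposes no nondegeneracy on the output. It covers vector outputs that are semialgebraic, and hence possibly nonsmooth, as well as real-analytic outputs with a compact sublevel set. It requires a smooth input density with moment conditions, and an auxiliary input with finitely many values. The density of the output at the chosen level may be zero or infinite. The weight has all moments and is computed without locating roots or stationary points. To our knowledge, no earlier GLR or Malliavin representation has this scope. Our second result, Theorem 4, treats the open case of Zhou et al. (2021) at almost every level, with an arbitrary auxiliary input and a mild integrability condition.

Several ingredients are borrowed. The continuation of powers of a polynomial through a functional equation is due to Bernstein (1972). Tkachov (1997) and Passarino (2001) used such equations to make Feynman integrals numerically tractable, and this is the closest precedent for Theorem 3. For analytic maps, the small-ball asymptotics behind the existence of the conditional law are classical (Atiyah 1970; Watanabe 2009; see Larsson 2026 for a recent use). Our contribution there is the weight and the estimator. Theorem 4 combines exponential localization (Bouchard et al. 2004) with a bandwidth that depends on the squared gradient, an idea found in the kernel estimator of Bouleau (2005).

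Section 2 states the problem and the results we cite. Section 3 proves the two representations and gives a confidence interval. Section 4 works out examples, which also show why several restrictions are needed. Section 5 concludes.

## 2 ESTIMATING A CONDITIONAL EXPECTATION

We first recall the known GLR representation. We then explain what replaces its ratio of derivatives at a critical level.

### 2.1 Problem Formulation

Let $X,Y,V$ be random elements and write $S=(X,Y,V)$. Let $U\in\mathbb R^n$ have a conditional density $f(u)=f(u\mid S)$. For Borel functions $g_1$ and $g_2$, put
$$\phi=g_1(X,Y)\in\mathbb R,\qquad G=g_2(U,V)\in\mathbb R^d .$$
As in Zhou et al. (2021), the target at a fixed level $\alpha$ is
$$\mathbb E[\phi\mid G=\alpha]:=\lim_{\varepsilon\downarrow0}\frac{\mathbb E[\phi\,\mathbf 1\{|G-\alpha|\le\varepsilon\}]}{P(|G-\alpha|\le\varepsilon)},\tag{1}$$
where $|\cdot|$ is the Euclidean norm. The existence of this limit is part of what must be proved. We say that $W$ *represents* (1) if (1) equals $\mathbb E[\phi W]/\mathbb E[W]$.

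The *scores* are the ratios $\partial^\beta f/f$, with derivatives taken in $u$ and evaluated at $U$. If $(X,U)$ is independent of $(Y,V)$, they can be computed from the joint density of $(X,U)$.

**Theorem 1** (Zhou et al. 2021, Theorem 2) Let $n=d=1$. Let $(X,U)$ be independent of $(Y,V)$ and have a density whose logarithm is differentiable in $u$. Suppose that $g_2$ is twice continuously differentiable in $u$, that $1/\partial_ug_2$ is differentiable on the whole line, and that the smoothing, boundary and integrability conditions in their Assumption 3 hold. Then (1) is represented by
$$\mathbf 1\{G\le\alpha\}\left(-\frac{\partial_u^2g_2}{(\partial_ug_2)^2}+\frac{\partial_u\ln f}{\partial_ug_2}\right).\tag{2}$$

### 2.2 From Derivatives to Poles

Theorem 1 treats (1) as a ratio of two derivatives in $\alpha$. At a critical level both derivatives may be zero or infinite. We work instead with the function $s\mapsto\mathbb E[\phi|G-\alpha|^s]$. Its first pole determines the behavior of the numerator of (1), and integration by parts will express the leading coefficient at that pole as an ordinary expectation.

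A function is *semialgebraic* if its graph is a finite Boolean combination of sets defined by polynomial inequalities. This class contains every function built from finitely many arithmetic operations, roots, maxima, minima and comparisons. We use five published results.

**(F1)** If $T(u,t)$ is the indicator of a semialgebraic subset of $\mathbb R^n\times\mathbb R$, then, as distributions,
$$b_0(t\partial_t)T=\sum_{j=1}^Jt^jP_j(u,\partial_u,t\partial_t)T$$
for a monic real polynomial $b_0$ and real polynomials $P_j$. Indeed, up to a null set, $T$ is a finite sum of products of Heaviside functions of polynomials. Its annihilator in the Weyl algebra is therefore holonomic (Oaku 2013, Sections 2 and 3). A holonomic ideal has a nonzero $b$-function along $t=0$ (Saito et al. 2000, Theorem 5.1.2), which is the displayed relation after taking real parts.

**(F2)** Let $q\ge0$ be real analytic and not identically zero near a point. Near that point, $P(s)q^{s+1}=b_0(s)q^s$ on $\{q>0\}$. Here $b_0$ is a nonzero polynomial with rational roots, and $P(s)$ is a differential operator with real-analytic coefficients that is polynomial in $s$ (Kashiwara 1976; Björk 1979).

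**(F3)** Let $k(u,t)$ be bounded and semialgebraic, with bounded support in $u$. For small $t>0$, the integral $\int k(u,t)\,du$ is a polynomial in $\ln t$ whose coefficients are convergent Puiseux series in $t$ (Comte et al. 2000; Cluckers and Miller 2011).

**(F4)** (Landau) If the Laplace transform of a positive measure on $[0,\infty)$ has a finite abscissa of convergence, that real point is a singularity of the transform (Widder 1941, Chapter II, Theorem 5b).

**(F5)** (Karamata) Let $\nu$ be a finite positive measure on $[0,\infty)$, and let $c,\lambda>0$ and $k\ge0$. If $\int e^{-\tau x}\nu(dx)\sim c\,\tau^{-\lambda}(\ln\tau)^k$ as $\tau\to\infty$, then $\nu([0,\varepsilon])\sim c\,\varepsilon^\lambda(\ln(1/\varepsilon))^k/\Gamma(\lambda+1)$ as $\varepsilon\downarrow0$ (Bingham et al. 1987, Theorem 1.7.1′).

## 3 MAIN RESULTS

Below, $P^*$ denotes the formal adjoint of a differential operator $P$, and $0^s=0$ when $\operatorname{Re}s>0$. The letter $C$ denotes a constant that may change from line to line. We use without further comment that the derivatives of $f$ vanish almost everywhere on $\{f=0\}$.

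### 3.1 Semialgebraic or Analytic $g_2$ at Critical Levels

The construction has three ingredients: a functional equation that raises the power of $|G-\alpha|$, a Laurent expansion that produces the weight, and a Tauberian argument that returns to (1).

**Assumption 1**

(i) $V$ takes finitely many values. For each value $v$, the map $g_2(\cdot,v):\mathbb R^n\to\mathbb R^d$ is either (a) semialgebraic, or (b) real analytic with $\{u:|g_2(u,v)-\alpha|\le\delta\}$ compact for some $\delta\in(0,1]$.

(ii) $f$ is infinitely differentiable a.s., and $U$ and all the scores have finite moments of every order.

(iii) $P(G=\alpha)=0$, and $\mathbb E|G-\alpha|^{-p_0}=\infty$ for some $p_0>0$.

Condition (ii) holds, for example, if $(X,U)$ or $(X,\ln U)$ is a nondegenerate normal vector independent of $(Y,V)$. A continuous component of $V$ can be moved into $U$ whenever the enlarged vector satisfies (i) and (ii).

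Condition (iii) is mild. If $P(G=\alpha)>0$, the weight $\mathbf 1\{G=\alpha\}$ already represents (1). Otherwise, suppose that $g_2(u_0,v_0)=\alpha$ at a point where $g_2(\cdot,v_0)$ is continuous and the density $\mathbb E[f(u_0\mid S)\mathbf 1\{V=v_0\}]$ is positive. By Fatou's lemma, this density is bounded below near $u_0$. By (i) and the Łojasiewicz inequality, $|g_2(u,v_0)-\alpha|\le C|u-u_0|^\gamma$ near $u_0$ for some $\gamma>0$. Hence (iii) holds with $p_0=n/\gamma$.

It is convenient to truncate the distance to the level. In case (a), let $h_v=\min\{|g_2(\cdot,v)-\alpha|,1\}$. In case (b), let $h_v^2=\omega(|g_2(\cdot,v)-\alpha|^2)$, where $\omega\le1$ is smooth and nondecreasing, equals the identity on $[0,\delta^2/4]$, and is constant on $[\delta^2,\infty)$.

Put $H=h_V(U)\in[0,1]$. There is a $\delta_0>0$ such that $H=|G-\alpha|$ whenever either side is below $\delta_0$. For a Schwartz function $\psi$ and $\operatorname{Re}s>0$, define
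$$Z_v(s,\psi)=\int_{\mathbb R^n}h_v(u)^s\psi(u)\,du .$$

**Lemma 2** Under Assumption 1 (i), fix an integer $K\ge1$. There are a nonzero real polynomial $b$ and finitely many differential operators $Q_{j,v}(s)$, indexed by integers $j\ge K$, such that
$$b(s)Z_v(s,\psi)=\sum_{j\ge K}Z_v\big(s+j,\,Q_{j,v}(s)\psi\big),\qquad\operatorname{Re}s>0,\tag{3}$$
for every $v$ and every Schwartz function $\psi$. The operators are polynomial in $s$. Their coefficients are real polynomials in $u$ in case (a), and real smooth functions with bounded derivatives of every order in case (b). The continuation of $Z_v(\cdot,\psi)$ to $\operatorname{Re}s>-K$ given by (3) has only real poles.

*Proof.* We may treat one $v$ at a time, since multiplying each equation by the polynomials of the others gives a common $b$. We drop the index $v$. Both sides of (3) are holomorphic for $\operatorname{Re}s>0$, so it suffices to prove it for large $\operatorname{Re}s$.

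*Case (a), $K=1$.* Apply (F1) to $T(u,t)=\mathbf 1\{0<t<h(u)\}$. Test the relation against $\psi(u)t_+^{s-1}$, multiplied by a cutoff in $t$ that equals one near $[0,1]$. For large $\operatorname{Re}s$ this function has as many continuous derivatives as the order of the relation. Since $T$ is bounded, approximation by smooth compactly supported functions justifies the test. We have
$$(t\partial_t)^*t^{s-1}=-s\,t^{s-1},\qquad\iint T\,\psi\,t^{s-1}\,dt\,du=\frac{Z(s,\psi)}s .$$
Therefore
$$\frac{b_0(-s)}s\,Z(s,\psi)=\sum_{j=1}^J\frac{Z\big(s+j,\,P_j(u,\partial_u,-s-j)^*\psi\big)}{s+j}.$$
Multiplying by $s(s+1)\cdots(s+J)$ gives (3).

*Case (b), $K=1$.* The zero set of $h$ is compact. Cover it by finitely many open sets on which $h^2=|g_2-\alpha|^2$ and (F2) applies to $h^2$. Multiplying the local polynomials together, we obtain
$$P_i(s/2)\,h^{s+2}=b_0(s/2)\,h^s$$
on the $i$th set, with a common $b_0$ whose roots are real. For large $\operatorname{Re}s$, this identity also holds across the zeros of $h$.

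Choose smooth compactly supported functions $\eta_i$, subordinate to the cover, whose sum is one near the zero set. Put $\eta_0=1-\sum_i\eta_i$. Integration by parts gives
$$b_0(s/2)Z(s,\psi)=Z\Big(s+2,\ \sum_iP_i(s/2)^*(\eta_i\psi)+b_0(s/2)\,\eta_0h^{-2}\psi\Big).$$
The function $\eta_0h^{-2}$ is smooth and is constant outside a compact set, so this has the required form.

*General $K$.* Let $b_1$ be the polynomial found for $K=1$. Given (3) for some $K$, multiply it by $b_1(s+K)$. Then rewrite the term $j=K$ using the equation for $K=1$, at the point $s+K$ and with the function $Q_K(s)\psi$. This gives (3) for $K+1$.

*Location of the poles.* In case (b), the polynomial just constructed has only real roots. In case (a), let $s_0$ be nonreal with $\operatorname{Re}s_0>-K$. Let $\ell(\psi)$ be the coefficient of a negative power of $s-s_0$ in the continuation. By (3),
$$\ell(\psi)=\sum_{|\beta|\le k}\int c_\beta\,\partial^\beta\psi\,du,$$
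where the $c_\beta$ are polynomially bounded and $k$ is the largest order of the $Q_j$. By mollification, (3) also holds for compactly supported $C^k$ functions.

Take $\psi=p(u)(R^2-|u|^2)_+^{k+1}$ with $p$ a polynomial, and put $F(t)=\int\mathbf 1\{0<h\le t\}\psi\,du$. Then
$$Z(s,\psi)=F(1)-s\int_0^1t^{s-1}F(t)\,dt .$$
By (F3), $F(t)$ is a finite linear combination of terms $t^r(\ln t)^i$ with $r$ rational, plus $O(t^K)$. Each such term contributes a pole only at $s=-r$, and the remainder is holomorphic for $\operatorname{Re}s>-K$. Hence $\ell(\psi)=0$.

Every smooth compactly supported function is a $C^k$ limit of such functions $\psi$ with $R$ fixed. To see this, choose $R$ beyond its support, divide it by $(R^2-|u|^2)^{k+1}$, and approximate the quotient by polynomials in $C^k$ on the closed ball. Thus $\ell$ vanishes on $C_c^\infty$, and by continuity on all Schwartz functions. □

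Fix an integer $K>p_0$. With $b$ and $Q_{j,v}$ from Lemma 2, define the random meromorphic function
$$\mathcal W(s)=\frac1{b(s)}\sum_{j\ge K}H^{s+j}\,\frac{(Q_{j,V}(s)f)(U)}{f(U)},\qquad\operatorname{Re}s>-K .\tag{4}$$
The polynomial and the operators do not depend on $g_1$ or on the input distribution.

**Theorem 3** Under Assumption 1, let $\lambda=\sup\{p\ge0:\mathbb E|G-\alpha|^{-p}<\infty\}$. Then $0<\lambda\le p_0$, and $\mathbb E[\mathcal W(s)]$ has a pole at $s=-\lambda$, of some order $m\ge1$. Let $W$ be the coefficient of $(s+\lambda)^{-m}$ in the Laurent expansion of $\mathcal W$ at $-\lambda$. Then $W$ has finite moments of every order, and $\mathbb E[W]>0$.

If $\mathbb E|\phi|^q<\infty$ for some $q>1$, then
$$\mathbb E[\phi W]=\lim_{s\downarrow-\lambda}(s+\lambda)^m\,\mathbb E[\phi\,|G-\alpha|^s],\tag{5}$$
and, as $\varepsilon\downarrow0$,
$$\mathbb E[\phi\,\mathbf 1\{|G-\alpha|\le\varepsilon\}]=\frac{\mathbb E[\phi W]+o(1)}{\lambda\,(m-1)!}\;\varepsilon^\lambda\Big(\ln\frac1\varepsilon\Big)^{m-1}.\tag{6}$$
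In particular, the limit (1) exists and
$$\mathbb E[g_1(X,Y)\mid g_2(U,V)=\alpha]=\frac{\mathbb E[g_1(X,Y)\,W]}{\mathbb E[W]}.$$

*Proof.* Throughout the proof, $\phi$ may be any $S$-measurable variable in $L^q$.

*Step 1: continuation.* The function $b(s)\mathcal W(s)$ is a finite sum of terms $s^iH^{s+j}R$ with $j\ge K$. By Assumption 1 (ii), each factor $R$ has all moments. We have $0<H\le1$ a.s., and $x^c|\ln x|^k$ is bounded on $(0,1]$ for $c>0$.

It follows that, for every finite $p$, the function $b\mathcal W$ is holomorphic on $\operatorname{Re}s>-K$ with values in $L^p$, and its norm is bounded by a polynomial in $|s|$. Every Laurent coefficient of $\mathcal W$ therefore has all moments. By Hölder's inequality,
$$\Lambda_\phi(s):=\mathbb E[\phi\,\mathcal W(s)]$$
is meromorphic on this half-plane, has finitely many poles, and grows at most polynomially away from them.

Assumption 1 (ii) also gives $\int(1+|u|)^k|\partial^\beta f|\,du<\infty$ a.s. for all $k$ and $\beta$. By Sobolev embedding, $f$ is a.s. a Schwartz function. Integrating (4) against $f$ and using Lemma 2, we obtain
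$$\mathbb E[\mathcal W(s)\mid S]=Z_V(s,f).$$
Thus $\Lambda_\phi(s)=\mathbb E[\phi H^s]$ for $\operatorname{Re}s>0$. Moreover, the coefficients of negative powers of $\mathcal W$ at nonreal points have conditional mean zero. Hence all poles of $\Lambda_\phi$ are real.

*Step 2: the first pole.* The function $\mathbb E[H^s]$ is the Laplace transform of the law of $-\ln H$. Its abscissa of convergence is $-\lambda$, and $0\le\lambda\le p_0<K$. By (F4), $-\lambda$ is a pole of $\Lambda_1$; let $m$ be its order. Since $\Lambda_1(s)\le1$ for $s>0$, the origin is not a pole, so $\lambda>0$. The leading coefficient $\mathbb E[W]$ is positive because $\Lambda_1(s)>0$ for real $s>-\lambda$.

If $\phi$ is bounded, then $\Lambda_\phi(s)=\mathbb E[\phi H^s]$ for $\operatorname{Re}s>-\lambda$. Also, $|\Lambda_\phi(s)|\le\|\phi\|_\infty\Lambda_1(s)$ for real $s>-\lambda$. So $\Lambda_\phi$ has no pole to the right of $-\lambda$, and its pole at $-\lambda$ has order at most $m$.

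These two properties say that certain Laurent coefficients of $\mathcal W$ are orthogonal to every bounded $S$-measurable variable. Those coefficients have conditional mean zero given $S$, so both properties hold for every $\phi\in L^q$.

For such a $\phi\ge0$, (F4) now shows that $\mathbb E[\phi H^s]$ converges and equals $\Lambda_\phi(s)$ throughout $\operatorname{Re}s>-\lambda$. By linearity this extends to signed $\phi$. Finally, $H^s-|G-\alpha|^s$ is bounded uniformly for $s\in[-\lambda,0]$. This proves (5).

*Step 3: return to the indicator.* By linearity we may assume $\phi\ge1$, so that $\mathbb E[\phi W]>0$ by (5). Choose $0<c<\lambda<c'<K$ so that $-\lambda$ is the only pole of $\Lambda_\phi$ with real part in $[-c',-c]$. The Mellin inversion formula for $e^{-x}$ and Fubini's theorem give
$$\mathbb E[\phi\,e^{-\tau H}]=\frac1{2\pi i}\int_{\operatorname{Re}z=c}\Gamma(z)\,\tau^{-z}\Lambda_\phi(-z)\,dz .$$
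The gamma function decays exponentially in vertical strips, while $\Lambda_\phi$ grows at most polynomially. We may therefore move the line to $\operatorname{Re}z=c'$, where the integral is $O(\tau^{-c'})$. Subtracting the residue at $z=\lambda$ yields
$$\mathbb E[\phi\,e^{-\tau H}]\sim\frac{\Gamma(\lambda)\,\mathbb E[\phi W]}{(m-1)!}\,\tau^{-\lambda}(\ln\tau)^{m-1},\qquad\tau\to\infty .$$
Apply (F5) to the measure $\mathbb E[\phi\,\mathbf 1\{H\in\cdot\}]$. Since $\{H\le\varepsilon\}=\{|G-\alpha|\le\varepsilon\}$ for $\varepsilon<\delta_0$, this gives (6). Dividing by (6) with $\phi=1$ completes the proof. □

Explicitly, $W$ is a finite sum of terms
$$c(U,V)\,H^{j-\lambda}(\ln H)^k\,\frac{\partial^\beta f}{f},\qquad j>\lambda .$$
In the semialgebraic case each coefficient $c$ is a polynomial in $U$. Unlike (2), the weight does not divide by a derivative of $g_2$, and no derivative of $g_1$ appears.

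For semialgebraic data with rational coefficients, the relation in (F1) can be found by Gröbner basis algorithms (Oaku 2013; Saito et al. 2000). This calculation is done once for a given $g_2$ and $\alpha$. We claim no bound on its cost.

### 3.2 $g_2$ with Moving Stationary Points

We now allow $V$ to have any distribution, and assume no algebraic structure. Let $d=1$. With all derivatives taken in $u$ and evaluated at $U$, define
$$D=|\nabla g_2|^2,\qquad L=\Delta g_2+\nabla g_2\cdot\nabla\ln f,\qquad M=\frac{2\,\nabla g_2^{\top}(\nabla^2g_2)\nabla g_2}{D},$$
and let $A=1+\|\nabla^2g_2\|+|\nabla g_2|\,|\nabla\ln f|$.

**Assumption 2**

(i) Almost surely, $g_2(\cdot,V)$ is twice continuously differentiable and $f$ has locally integrable weak first derivatives.

(ii) $P(D>0)=1$.

(iii) $\mathbb E|\phi|<\infty$ and $\mathbb E\big[(1+|\phi|)A/(1+D)\big]<\infty$.

Condition (ii) permits stationary points, as long as $U$ avoids them almost surely. Their number and positions may depend on $V$. Fix $\kappa>0$, put $z=\kappa(\alpha-G)/D$, and define
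$$w_\alpha=\mathbf 1\{G\le\alpha\}\,\frac{e^{-z}}D\,\big(\kappa+L-(1-z)M\big).\tag{7}$$

**Theorem 4** Under Assumption 2, the following statements hold.

(a) $G$ has a density, and $w_\alpha$ represents (1) for almost every $\alpha$ with respect to the law of $G$.

(b) $w_\alpha$ represents (1) at every $\alpha$ such that $\mathbb E[w_\alpha]\ne0$ and the family $(1+|\phi|)w_\theta$, for $\theta$ in a neighborhood of $\alpha$, is uniformly integrable.

(c) For $p\ge1$, there is a constant $C=C(n,p,\kappa)$ such that
$$\int_{\mathbb R}\mathbb E\big[(1+|\phi|)^p|w_\alpha|^p\big]\,d\alpha\le C\,\mathbb E\big[(1+|\phi|)^pA^pD^{1-p}\big].$$

*Proof.* Since $|L|+|M|\le CA$, we have
$$|w_\alpha|\le C\,A\,D^{-1}e^{-z/2}\,\mathbf 1\{z\ge0\}.\tag{8}$$
The substitution $d\alpha=D\,dz/\kappa$ proves (c). It also shows that, for every $R>0$,
$$\int_{-R}^R|w_\alpha|\,d\alpha\le CA\min\{1,R/D\}\le C_R\,\frac A{1+D}.\tag{9}$$

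Fix $\zeta\in C_c^\infty(\mathbb R)$ and condition on $S$. Write $g=g_2(\cdot,V)$, regard $D,L,M$ as functions of $u$, and set
$$I(u)=\int_0^\infty\zeta(g+Dz/\kappa)\,e^{-z}\,dz,\qquad\xi=\kappa^{-1}I\,\nabla g .$$
The field $\xi$ is continuously differentiable everywhere, including at the stationary points of $g$. It is bounded, because $|I|\le\min\{\|\zeta\|_\infty,\ \kappa\|\zeta\|_1/D\}$.

Where $D>0$ we have $\nabla g\cdot\nabla D=DM$. Integrating by parts in $z$ gives
$$\begin{aligned}\nabla g\cdot\nabla I&=\int_0^\infty\frac d{dz}\big[\zeta(g+Dz/\kappa)\big]\,(\kappa+zM)\,e^{-z}\,dz\\&=-\kappa\,\zeta(g)+\int_0^\infty\zeta(g+Dz/\kappa)\,\big(\kappa-(1-z)M\big)\,e^{-z}\,dz .\end{aligned}$$
Hence, almost everywhere on $\{f>0\}$,
$$\frac{\operatorname{div}(f\xi)}f=\frac{LI+\nabla g\cdot\nabla I}\kappa=-\zeta(g)+\int_{\mathbb R}\zeta(\alpha)\,w_\alpha\,d\alpha .$$

By (9) and Assumption 2 (iii), $\operatorname{div}(f\xi)$ is integrable for almost every $S$. The field $f\xi$ is also integrable. Testing against cutoffs $\eta(u/r)$, with $\eta=1$ near the origin and $r\to\infty$, shows that $\int\operatorname{div}(f\xi)\,du=0$.

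Multiply by $\phi$, take expectations, and apply Fubini's theorem using (9). We obtain
$$\mathbb E[\phi\,\zeta(G)]=\int_{\mathbb R}\zeta(\alpha)\,\mathbb E[\phi\,w_\alpha]\,d\alpha .$$
Thus $\mathbb E[\phi w_\alpha]$ is a density of the signed measure $\mathbb E[\phi\,\mathbf 1\{G\in\cdot\}]$, and likewise $\mathbb E[w_\alpha]$ is a density of $G$. The Lebesgue differentiation theorem gives (a).

For (b), note that $P(G=\alpha)=0$, so $w_\theta\to w_\alpha$ a.s. as $\theta\to\alpha$. Uniform integrability then makes both densities continuous at $\alpha$. □

For $n=1$, setting $\kappa=0$ in (7) gives exactly (2). Suppose that $\mathbb E[(1+|\phi|)A/D]<\infty$, which is an integrability condition of the type in Theorem 1, imposed term by term. Then (8) shows that part (b) applies at every level of positive density, and dominated convergence as $\kappa\downarrow0$ recovers (2).

Assumption 2 replaces $D$ in that condition by $1+D$, and needs no smoothing or boundary hypothesis. By part (c), the second moments are finite at almost every level whenever $\mathbb E[(1+\phi^2)A^2/D]<\infty$. The corresponding bound for (2) involves $D^{-2}$.

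### 3.3 Confidence Interval of the Ratio Estimator

The pair $(\lambda,m)$ in Theorem 3 need not be known in advance. List the finitely many pairs $(\ell,r)$ such that $-\ell\in(-K,0)$ is a root of $b$ and $r$ is a positive integer not exceeding its multiplicity. Order them by increasing $\ell$, and for equal $\ell$ by decreasing $r$. Let $W_{\ell,r}$ be the coefficient of $(s+\ell)^{-r}$ in the expansion of (4) at $-\ell$.

Given $N$ independent paths, select the first pair for which the sample mean of $W_{\ell,r}$ exceeds $N^{-1/4}$. Write $W_1,\dots,W_N$ for the values of the selected weight, and set
$$\hat\mu_N=\frac{\sum_i\phi_iW_i}{\sum_iW_i},\qquad\hat\sigma_N^2=\frac{N\sum_i(\phi_i-\hat\mu_N)^2W_i^2}{(\sum_iW_i)^2}.$$
If no pair is selected, set both quantities to zero.

**Corollary 5** Suppose that Assumption 1 holds and $\mathbb E|\phi|^q<\infty$ for some $q>2$. Let $\mu$ denote (1). Then
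$$\sqrt N(\hat\mu_N-\mu)\Rightarrow\mathcal N(0,\sigma^2),\qquad\sigma^2=\frac{\mathbb E[(\phi-\mu)^2W^2]}{(\mathbb E[W])^2}<\infty,$$
and $\hat\sigma_N^2\to\sigma^2$ in probability. If $\sigma>0$, the interval $\hat\mu_N\pm z_{a/2}\hat\sigma_N/\sqrt N$ has asymptotic coverage $1-a$, where $z_{a/2}$ is the upper $a/2$ normal quantile.

*Proof.* By Theorem 3, $(\lambda,m)$ is on the list and its weight has positive mean. Every earlier weight has mean zero, since $-\lambda$ is the first pole of $\mathbb E[\mathcal W(s)]$ and has order $m$. All the weights have finite variance. By Chebyshev's inequality, $(\lambda,m)$ is selected with probability $1-O(N^{-1/2})$.

By Hölder's inequality, $(\phi-\mu)W$ is square integrable, and by Theorem 3 it has mean zero. The claims follow from the central limit theorem, the law of large numbers and Slutsky's lemma. □

## 4 EXAMPLES

The results in this section are analytic; no simulation output is reported. The first two examples give closed-form weights at critical levels. The last two show that the restrictions on $V$ and $g_2$ in Assumption 1 cannot simply be dropped.

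### 4.1 Example 1: A Level with Infinite Density

Let $X\sim\mathcal N(0,I_2)$, $U\mid X\sim\mathcal N(X,I_2)$, $G=U_1U_2$ and $\alpha=0$. Integrating by parts once in each coordinate gives, for $s>-1$,
$$(s+1)^2\,\mathbb E[|G|^s\mid X]=\mathbb E\big[\operatorname{sgn}(G)\,|G|^{s+1}(U_1-X_1)(U_2-X_2)\mid X\big].$$
At $s=-1$ the right side equals $4f(0\mid X)$, whose mean is $1/\pi$. Hence $\lambda=1$ and $m=2$. By (5), we may use the weight
$$W=\operatorname{sgn}(U_1U_2)\,(U_1-X_1)(U_2-X_2).$$
For $\phi=X_1^2$, this gives $\mu=1/2$ and $\sigma^2=9\pi^2/4$.

Compare this with the finite difference estimator, which averages over the window $|G|\le\varepsilon$. By (6), the window has probability asymptotic to $\pi^{-1}\varepsilon\ln(1/\varepsilon)$. Moreover,
$$\mathbb E[X_1^2\mid U]=\tfrac12+\tfrac14U_1^2,\qquad\mathbb E[U_1^2\,\mathbf 1\{|G|\le\varepsilon\}]\sim2\varepsilon/\pi .$$
The bias is therefore asymptotic to $1/(2\ln(1/\varepsilon))$. For the window to contain any paths, we need $\ln(1/\varepsilon)\le(1+o(1))\ln N$. The bias is then at least of order $1/\ln N$, while the weighted estimator has error of order $N^{-1/2}$.

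The weights (2) and (7) use only first-order scores. In this example no such weight has finite variance.

**Proposition 6** In this model, let $\widetilde W=a_0(U)+a(U)\cdot\nabla\ln f$, with $a_0$ and $a$ measurable. If $\widetilde W$ represents (1) for every bounded $g_1(X)$, then $\mathbb E[\widetilde W^2]=\infty$.

*Proof.* Suppose the second moment is finite. We have $\nabla\ln f=X-U$ and $X\mid U\sim\mathcal N(U/2,I_2/2)$. Hence $a$ and $a_0-a\cdot u/2$ are square integrable under $\mathcal N(0,2I_2)$. The functions
$$\tilde a=a\,e^{-|u|^2/2},\qquad\tilde a_0=(a_0-a\cdot u)\,e^{-|u|^2/2}$$
therefore lie in $L^2(\mathbb R^2)$ and are integrable against every exponential.

The representation forces $\mathbb E[\widetilde W\mid X]=c\,f(0\mid X)$ with $c\ne0$. This means that
$$\int(\tilde a_0+x\cdot\tilde a)\,e^{x\cdot u}\,du=c$$
for almost every $x$. The left side is entire in $x$, so we may take $x=iy$ with $y\in\mathbb R^2$. Plancherel's theorem then implies that $(1+|y|)^{-1}\in L^2(\mathbb R^2)$, which is false. □

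### 4.2 Example 2: Conditioning on a Singular Matrix

Let $X$ be a random $r\times r$ matrix with all moments. Let $U-X$ have independent standard normal entries, independent of $X$. Take $G=\det U$ and $\alpha=0$, which is a critical level for $r\ge2$. Cayley's identity (Caracciolo et al. 2013) states that
$$\det(\partial)(\det u)^{s+1}=(s+1)\cdots(s+r)(\det u)^s .$$
Since $\det(\partial)f/f=(-1)^r\det(U-X)$, integration by parts gives
$$(s+1)\cdots(s+r)\,\mathbb E[\phi\,|G|^s]=\mathbb E\big[\phi\,\operatorname{sgn}(G)\,|G|^{s+1}\det(U-X)\big].$$
For $\phi$ as in Theorem 3, this holds for large $s$ when the moments exist. Applied to bounded $\phi$ and combined with (F4), it holds for all $s>-1$, and it extends to $\phi\in L^q$ for $-1<s\le0$ by truncation.

The determinant has regular zeros, so $\mathbb E|G|^{-1}=\infty$. Hence $\lambda=m=1$. By (5) and Theorem 3,
$$\mathbb E[g_1(X)\mid\det U=0]=\frac{\mathbb E[g_1(X)\operatorname{sgn}(\det U)\det(U-X)]}{\mathbb E[\operatorname{sgn}(\det U)\det(U-X)]}.$$

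### 4.3 Example 3: Roots That Move with $V$

Let $U$ and $V$ be independent standard normal variables with density $\varphi$. Let $Y=V$ and $G=U^2+V$. The roots $\pm\sqrt{\alpha-V}$ move with $V$ and merge at the stationary point. The weight (2) is not integrable, while (7) becomes
$$w_\alpha=\mathbf 1\{G\le\alpha\}\,\frac{e^{-z}\,(\kappa-2-2U^2+4z)}{4U^2},\qquad z=\frac{\kappa(\alpha-G)}{4U^2}.$$
Because $\varphi$ is bounded, integrating (8) over $V$ gives
$$\sup_\theta\mathbb E|w_\theta|^p\le C\,\mathbb E[A^pD^{1-p}],$$
which is finite for $1\le p<3/2$. The density of $G$ is positive everywhere. Theorem 4 (b) therefore applies at every level, for every bounded $g_1$.

**Proposition 7** In this model, at every level, any weight $\widetilde W$ that represents (1) for all bounded $g_1(Y)$ has infinite variance.

*Proof.* Condition on $U$ and apply the Lebesgue differentiation theorem in $V$. This shows that (1) equals $\mathbb E[g_1(V)\rho(V)]/\mathbb E[\rho(V)]$, where
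$$\rho(v)=\mathbf 1\{v<\alpha\}\,\frac{\varphi(\sqrt{\alpha-v})}{\sqrt{\alpha-v}} .$$
So $\mathbb E[\widetilde W\mid V]$ is a nonzero multiple of $\rho(V)$. Since $\mathbb E[\rho(V)^2]=\infty$, Jensen's inequality gives the claim. □

Thus Theorem 3 cannot hold for arbitrary $V$, and Theorem 4 cannot guarantee finite variance without a further condition.

### 4.4 Example 4: Smooth $g_2$ without a Limit

Let $X\sim\mathcal N(0,1)$, $U\mid X\sim\mathcal N(X,1)$ and $\phi=X$. Choose a continuous function $k$ that is smooth away from $0$, vanishes only at $0$ and $1$, and satisfies $|k|\ge1$ outside a compact set. Require that $k(u)=u(2+\sin\ln|u|)$ near $0$ and $k(u)=1-u$ near $1$.

Then $g_2=e^{-1/k^2}$, extended by zero, is infinitely differentiable, and Assumption 1 (ii) and (iii) hold at $\alpha=0$. For small $\varepsilon$, the set $\{g_2\le\varepsilon\}$ consists of two intervals shrinking to $0$ and $1$. The ratio of their lengths oscillates between $1/3$ and $1$. Since $\mathbb E[X\mid U]=U/2$, the limit (1) does not exist. Smoothness alone therefore cannot replace Assumption 1 (i).

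## 5 CONCLUSION

Replacing a ratio of derivatives by a ratio of Laurent coefficients extends the GLR representation of a conditional expectation to vector outputs and critical levels. Under Assumption 1, the weight has all moments. The resulting estimator converges at rate $N^{-1/2}$ when the performance has a finite moment of order above two. For scalar outputs under Assumption 2, damping the classical weight at a path-dependent rate handles moving stationary points at almost every level, although finite variance may then be impossible.

We have not bounded the order of the operators in Lemma 2 or the cost of finding them, and the variance in Corollary 5 may be large. Finding low-order operators for structured models, such as queues and activity networks, remains open.
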